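# Exactness of the Max-Cut SDP relaxation under lexicographic products and substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhardwaj, Gogoi, Narayanan and Pathapati proved that the semidefinite relaxation of the maximum cut problem is exact on a lexicographic product $H\bullet G$ whenever it is exact on $H$ and $H$ has no isolated vertices. We replace this sufficient condition by a necessary and sufficient one, which also allows a different graph of the same order at each vertex of $H$. As a consequence, we determine all graphs $G$ for which the converse of their theorem holds; they include every graph of odd order. For blocks of arbitrary sizes, we find the precise spectral condition under which contracting the blocks preserves the SDP value, and we characterize the exact cographs. Finally, we show that exactness of an unweighted graph with $N$ vertices and modular-width $k$ can be decided in time $2^kN^{O(1)}$. The exponent cannot be reduced to $o(k)$ under the Exponential Time Hypothesis, and the problem is W[1]-hard for the parameter clique-width.

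## 1. Introduction

In the Max-Cut problem, one seeks a bipartition of the vertices of a graph that separates as many edges as possible. The semidefinite programming (SDP) relaxation of Goemans and Williamson [13] replaces the two sides by unit vectors. A graph is called *exact* if the value of this relaxation equals its maximum cut. On such a graph, a single positive semidefinite matrix certifies that a cut is optimal. Exact graphs are hard to recognize in general, so it is natural to ask how exactness depends on the way a graph is assembled from smaller ones. This paper studies that question for substitution, the operation that includes joins and lexicographic products.

### 1.1. Overview and our contributions

Delorme and Poljak [8, 9] studied the relaxation in an eigenvalue form, whose semidefinite description is due to Poljak and Rendl [20]. They found several exact families and showed that the bound is invariant under vertex splitting. Laurent and Poljak [17] settled complete graphs with product weights. Hong, Lee and Wei [14] and Mirka and Williamson [19] examined the rank and uniqueness of optimal solutions.

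The closest work is that of Bhardwaj, Gogoi, Narayanan and Pathapati [3]. Their Theorem 12 states that if $H$ is exact and has no isolated vertices, then $H\bullet G$ is exact for every $G$, and each rank attained by an optimal solution for $H$ is attained for the product. They also gave sufficient conditions for joins, and asked for an algorithm that determines exactness by decomposing the graph [3, Remark 4].

Bhardwaj [1] has since proved that recognizing exact unweighted graphs is NP-complete. As he notes, recognition is easy whenever Max-Cut is. This gives polynomial time on cographs [5] and time $N^{O(k)}$ on graphs of modular-width $k$, by the clique-width algorithm of [10]. Bhardwaj, Chen and Narayanan [2] showed how to recover the dual optimum of an exact instance and related primal uniqueness to semidefinite feasibility. Bhardwaj and Narayanan [4] determined which ranks a unique optimum can have. To our knowledge, no characterization of the exact lexicographic products was known. Table 1 compares our results with the earlier ones.

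**Table 1.** Earlier results and their counterparts in this paper.

| Setting | Previously known | This paper |
|---|---|---|
| Exactness of $H\bullet G$ | Holds if $H$ is exact [3, Thm. 12] | Necessary and sufficient condition (Theorem 1) |
| Optima of $H\bullet G$, with $H$ exact | Optima of $H$ lift [3, Thm. 12] | There are no others if $G$ is not a join (Corollary 5) |
| Optimality of the join cut in an unbalanced join | Sufficient degree bound [3, Prop. 4] | Necessary and sufficient spectral bound (Theorem 7) |
| Explicit classification | Complete multipartite graphs [3, Prop. 11] | All cographs (Corollary 8) |
| Recognition at modular-width $k$ | Time $N^{O(k)}$ [1, 10] | Time $2^kN^{O(1)}$ (Theorem 9) |

Our contributions are as follows.

1. *Characterization of exact products.* We reduce exactness of $H\bullet G$ to a labeling problem on $H$. The graph $G$ enters only through the component sizes of its complement or, when the complement is connected, through one number $\beta(G)$. We deduce precisely which $G$ can turn a non-exact $H$ into an exact product.

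2. *Optimal solutions under substitution.* We determine when the edges inside the blocks have no effect on the SDP value. We also show that if the outer graph has no true twins, then all optimal solutions are constant on each block of a vertex cover.

3. *A decomposition algorithm.* For unweighted graphs, we address the question of [3, Remark 4] with a fixed-parameter algorithm and complementary lower bounds.

**Example 1.** For $m\ge2$, let $H_m$ be the complete bipartite graph $K_{m,m}$ together with a new vertex adjacent to both ends of one edge. This graph is not exact, so [3, Theorem 12] says nothing about $H_m\bullet C_{2r}$. We shall see that for $r\ge3$ this product is exact if and only if $r\le m$.

## 2. Preliminaries

Graphs are simple and unweighted, except where weights are mentioned. We write $A_G$, $L_G$ and $G^c$ for the adjacency matrix, Laplacian and complement of $G$, and $\lambda(G)$ for the largest eigenvalue of $L_G$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\overline K_m$ is the edgeless graph on $m$ vertices. Cuts are identified with sign vectors. A *signed sum* of $c_1,\dots,c_r$ is a number of the form $\pm c_1\pm\dots\pm c_r$.

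Let $H$ have vertex set $[k]$, and let $G_1,\dots,G_k$ have disjoint nonempty vertex sets $V_1,\dots,V_k$, called *blocks*. The *substitution* $H[G_1,\dots,G_k]$ consists of the graphs $G_i$ together with all edges between $V_i$ and $V_j$ for $ij\in E(H)$. Thus $H\bullet G=H[G,\dots,G]$ and $G_1\vee G_2=K_2[G_1,G_2]$.

The *co-components* of $G$ are the vertex sets of the components of $G^c$. The graph $G$ is a *join* if it has at least two of them. Two vertices are *true twins* if they have the same closed neighborhood.

### 2.1. Relaxations for Max-Cut

A matrix $X\succeq0$ with unit diagonal is *feasible*. It is the Gram matrix of unit vectors $v_a$, and we call it *constant on* a set $U$ if the vectors $v_a$, $a\in U$, coincide. The value of the relaxation is
$$\phi(G)=\max\{\tfrac14\langle L_G,X\rangle: X\text{ feasible}\}.$$

A *slack* of $G$ is a positive semidefinite matrix that agrees with $A_G$ off the diagonal. For a slack $S$ and a feasible $X$,
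$$\tfrac14\langle L_G,X\rangle=\tfrac12|E(G)|+\tfrac14\operatorname{tr}S-\tfrac14\langle S,X\rangle .\tag{1}$$
The dual problem minimizes $\operatorname{tr}S$. Strong duality holds with attainment, so $X$ and $S$ are both optimal if and only if $SX=0$. This equation determines the diagonal of $S$ from $X$. Hence the optimal slack is unique, and we denote it by $S_G$.

In particular, **$G$ is exact if and only if some slack annihilates a sign vector**. That slack is then $S_G$, and the sign vectors it annihilates are precisely the maximum cuts. These standard facts [8, 20] also hold with nonnegative weights, with $|E(G)|$ replaced by the total weight.

## 3. Main Results

For an exact graph $G$, put
$$\beta(G)=\max\{t: S_G\succeq tJ\},$$
and put $\beta(G)=0$ if $G$ is not exact. For instance, a $d$-regular bipartite graph on $n$ vertices has $S_G=dI+A_G$ and $\beta(G)=2d/n$. If $\beta(G)>0$, then every maximum cut $x$ is a bisection, because $0=x^\top S_Gx\ge\beta(G)(\mathbf 1^\top x)^2$.

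Let $G$ have $n$ vertices and co-component sizes $c_1,\dots,c_r$. Define a set of labels $\Lambda(G)$ and a number $b(G)$ by
$$
\begin{aligned}
\Lambda(G)&=\{(\pm c_1\pm\dots\pm c_r)/n\}, & b(G)&=1 &&\text{if $G$ is a join},\\
\Lambda(G)&=\{-1,0,1\}, & b(G)&=\beta(G)&&\text{otherwise}.
\end{aligned}
$$

**Theorem 1.** *Let $H$ be a graph on $[k]$ without isolated vertices, and let $G_1,\dots,G_k$ have $n$ vertices each. For $y\in\Lambda(G_1)\times\dots\times\Lambda(G_k)$, let $T(y)=A_H+\operatorname{Diag}(t_1,\dots,t_k)$, where*
$$t_i=\begin{cases}-y_i(A_Hy)_i&\text{if }y_i=\pm1,\\ b(G_i)&\text{otherwise.}\end{cases}$$
*Then $F=H[G_1,\dots,G_k]$ is exact if and only if some such $y$ satisfies*
$$T(y)\succeq0\quad\text{and}\quad T(y)\,y=0.\tag{2}$$
*In that case, with $Z=\{i: y_i=0\text{ and }G_i\text{ is not a join}\}$,*
$$\operatorname{MAXCUT}(F)=n^2\Big(\tfrac12|E(H)|+\tfrac14\sum_{i\notin Z}t_i\Big)+\sum_{i\in Z}\operatorname{MAXCUT}(G_i).$$

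A sign vector $y$ satisfies (2) precisely when $H$ is exact and $y$ is a maximum cut. This case gives the exactness statement and the value in [3, Theorem 12]. The remaining labels account for every other way in which a product can be exact. Excluding isolated vertices loses nothing, since a graph is exact if and only if all its components are.

For $y\in\{-1,0,1\}^k$ and $b\ge0$, let $T_b(y)$ be the matrix of Theorem 1 with every $b(G_i)$ replaced by $b$. Let $\alpha(H)$ be the least $b\ge0$ for which some such $y$ has $T_b(y)\succeq0$ and $T_b(y)y=0$. This number exists, because $y=0$ works for large $b$ and the conditions are closed. The conditions persist as $b$ increases, so Theorem 1 gives
$$H\bullet G\text{ is exact}\iff\alpha(H)\le\beta(G),\qquad\text{whenever $G$ is not a join}.\tag{3}$$
Taking $G=K_1$ shows that $\alpha(H)=0$ if and only if $H$ is exact.

We can now say when [3, Theorem 12] has a converse.

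**Corollary 2.** *Let $G$ have $n$ vertices, and let $g$ be the greatest common divisor of its co-component sizes. The following are equivalent.*

1. *For every $H$ without isolated vertices, $H\bullet G$ is exact if and only if $H$ is exact.*
2. *The integer $n/g$ is odd and $\beta(G)=0$.*

*In particular, both statements hold when $n$ is odd. They also hold when $G$ is not a join and either is not exact or has a maximum cut that is not a bisection.*

The next result settles Example 1.

**Proposition 3.** *For $m\ge2$, we have $\alpha(H_m)=(2m-1)/m^2$. Thus $H_m$ is not exact, and for $r\ge3$ the graph $H_m\bullet C_{2r}$ is exact if and only if $r\le m$.*

### 3.1. Rank of optimal solutions under substitution

We now allow blocks of arbitrary sizes $n_i=|V_i|$. In the next theorem, $H$ and the $G_i$ may have nonnegative weights, and each edge between $V_i$ and $V_j$ inherits the weight $w_{ij}$ from $H$. The *core* $\widehat H$ is the graph on $[k]$ with weights $n_in_jw_{ij}$. Let $P$ be the matrix whose $i$th column is the indicator vector of $V_i$.

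**Theorem 4.** *Let $F=H[G_1,\dots,G_k]$, and let $s_1,\dots,s_k$ be the diagonal entries of $S_{\widehat H}$. Then $\phi(F)\ge\phi(\widehat H)$, with equality if and only if*
$$n_i\lambda(G_i)\le s_i\qquad\text{for all }i.$$
*If all these inequalities are strict, then $Y\mapsto PYP^\top$ is a rank-preserving bijection from the optimal solutions for $\widehat H$ onto those for $F$.*

In contrast with [3, Proposition 15], the core need not be exact or uniformly weighted.

**Corollary 5.** *Let $G$ have $n$ vertices.*

*(a) For every $H$, we have $\phi(H\bullet G)=n^2\phi(H)$ if and only if $\lambda(G)\le n\min_i(S_H)_{ii}$.*

*Suppose further that $H$ is exact and has no isolated vertices.*

*(b) If $G$ is not a join, the optimal solutions for $H\bullet G$ are precisely the matrices $Y\otimes J$ with $Y$ optimal for $H$.*

*(c) If $G$ is a join, then $H\bullet G$ has a unique optimal solution if and only if $H\bullet K_2$ does.*

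Even when the inequalities of Theorem 4 fail, optimal solutions are constant on many blocks.

**Proposition 6.** *Let $F=H[G_1,\dots,G_k]$, where $H$ has no true twins. Then $H$ has a vertex cover $U$ such that every optimal solution for $F$ is constant on $V_i$ for each $i\in U$.*

### 3.2. Joins and cographs

**Theorem 7.** *Let $G$ be a join on $N$ vertices, with co-component sizes $c_1\ge\dots\ge c_r$.*

*(a) If $c_1\le N/2$, then $\phi(G)=N^2/4$, and $G$ is exact if and only if $0$ is a signed sum of $c_1,\dots,c_r$.*

*(b) If $c_1>N/2$, let $W$ be the largest co-component. Every optimal solution $X$ is constant on $V(G)\setminus W$ and has $X\mathbf 1\ne0$. The graphs $G$ and $\overline K_{N-c_1}\vee G[W]$ have the same SDP value and the same optimal solutions.*

*(c) Suppose that $G=G_A\vee G_B$, with vertex sets satisfying $|V_A|<|V_B|$. The cut $(V_A,V_B)$ attains $\phi(G)$ if and only if $\lambda(G_B)\le|V_A|$, and it is then the only optimal solution.*

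Part (a) follows readily from [17] and [3], and is included for later use. Part (c) contains [3, Proposition 4], which assumes that $G_B$ has maximum degree at most $|V_A|/2$, since $\lambda(G_B)$ is at most twice the maximum degree.

A *cograph* is a graph in which every induced subgraph on at least two vertices is disconnected or a join [7]. Given a cograph $G$ without isolated vertices, start with the list of pairs $(C,0)$, where $C$ ranges over the vertex sets of its components. Apply the following rule for as long as possible.

> If $(C,m)$ is on the list and $G[C]$ has a co-component $W$ with $2|W|>m+|C|$, replace $(C,m)$ by the pairs $(C',\,m+|C|-|W|)$, where $C'$ ranges over the components of $G[W]$.

**Corollary 8.** *This process terminates. With sums taken over the final list,*
$$\phi(G)=\sum_{m\ge|C|}m|C|+\frac14\sum_{m<|C|}(m+|C|)^2 .$$
*The cograph $G$ is exact if and only if, for every final pair with $m<|C|$, the number $m$ is a signed sum of the co-component sizes of $G[C]$.*

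### 3.3. Exactness from the modular decomposition

A *module* is a set of vertices that all have the same neighbors outside the set. A graph on at least four vertices is *prime* if its only nonempty modules are the singletons and the whole vertex set. Prime graphs are connected and have no true twins.

Every graph $G$ has a *modular decomposition* [11], which can be computed in linear time [18]. This is a rooted tree of vertex sets whose root is $V(G)$ and whose leaves are the singletons. The children $M_1,\dots,M_\ell$ of an inner node $M$ partition it, with $\ell\ge2$, and
$$G[M]=H_M\big[G[M_1],\dots,G[M_\ell]\big],$$
where $H_M$ is edgeless, complete or prime. The *modular-width* is the largest order of a prime $H_M$, or $0$ if there is none.

**Theorem 9.** *Exactness of a graph with $N$ vertices and modular-width $k$ can be decided deterministically in time $2^kN^{O(1)}$. If the graph is exact, a maximum cut and the number of maximum cuts can be computed within the same bound.*

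**Theorem 10.** *Under the Exponential Time Hypothesis (ETH), exactness cannot be decided in time $2^{o(N)}$, and hence not in time $2^{o(k)}N^{O(1)}$. Moreover, deciding exactness is W[1]-hard when parameterized by clique-width.*

## 4. Proofs

We first establish three lemmas. Theorems 4 and 7 come next, since the proof of Theorem 1 uses the latter.

### 4.1. Additional notation

For $B\succeq0$, define
$$\tau(B)=\max\{t:B\succeq tJ\}=\min\{u^\top Bu:\mathbf 1^\top u=1\}.$$
Thus $\beta(G)=\tau(S_G)$ when $G$ is exact. For a graph $G$ on $n$ vertices, possibly weighted, put
$$R_t(G)=tL_{K_n}-L_G .$$

### 4.2. Some useful results

1. If $B,C\succeq0$, then $\langle B,C\rangle\ge0$, with equality if and only if $BC=0$.

2. A convex quadratic that is bounded below on an affine space attains its minimum there. By the Lagrange condition, every $B\succeq0$ therefore has a vector $w$ with
$$\mathbf 1^\top w=1,\qquad Bw=\tau(B)\mathbf 1.\tag{4}$$
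Conversely, if $\mathbf 1^\top w'=1$ and $Bw'=t\mathbf 1$, then $t=w^\top Bw'=\tau(B)$. So $\tau(B)$ can be found by solving a linear system.

3. We have $R_t(G)\mathbf 1=0$, and $R_t(G)+tJ$ agrees with $A_G$ off the diagonal. For $t\ge0$, we have $R_t(G)\succeq0$ if and only if $\lambda(G)\le tn$. If this inequality is strict, the nullspace of $R_t(G)$ is spanned by $\mathbf 1$.

4. For unweighted $G$, we have $L_G+L_{G^c}=L_{K_n}=nI-J$. Hence $\lambda(G)\le n$, with equality if and only if $G$ is a join. Also $R_t(G)=(t-1)L_{K_n}+L_{G^c}$, so for feasible $X$,
$$\langle R_t(G),X\rangle=2(t-1)\sum_{a<a'}(1-X_{aa'})+2\sum_{aa'\in E(G^c)}(1-X_{aa'}).\tag{5}$$

### 4.3. Splitting and rigidity lemmas

Let $S$ be a symmetric matrix that agrees with the adjacency matrix of $H[G_1,\dots,G_k]$ off the diagonal, and let $B_1,\dots,B_k$ be its diagonal blocks. For any real numbers $\tau_1,\dots,\tau_k$,
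$$S=\bigoplus_{i}(B_i-\tau_iJ)+PTP^\top,\qquad T=A_H+\operatorname{Diag}(\tau_1,\dots,\tau_k).\tag{6}$$
Decompositions of this kind are familiar from the spectra of generalized joins [6], and one is used to construct the dual solution in [3, Theorem 12]. To obtain necessary conditions, we show that *every* slack has such a decomposition with positive semidefinite terms.

**Lemma 11 (splitting).** *Let $S$ be a slack of $H[G_1,\dots,G_k]$, and take $\tau_i=\tau(B_i)$ in (6). Then $T$ is a slack of $H$, which we call the quotient of $S$.*

*Suppose also that $X$ is feasible and $SX=0$. Let $X_i$ be the $i$th diagonal block of $X$, and let $u_i$ be the sum of its Gram vectors over $V_i$. Then*
$$(B_i-\tau_iJ)X_i=0\quad\text{and}\quad\sum_jT_{ij}u_j=0\qquad\text{for all }i.$$

*Proof.* Choose $w_i$ for $B_i$ as in (4), so that $(B_i-\tau_iJ)w_i=0$. Given $s\in\mathbb R^k$, let $z$ be the vector with blocks $s_iw_i$. Then $P^\top z=s$, and (6) gives $s^\top Ts=z^\top Sz\ge0$. Thus $T\succeq0$.

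If $SX=0$, then
$$0=\sum_i\langle B_i-\tau_iJ,X_i\rangle+\langle T,P^\top XP\rangle .$$
All the matrices here are positive semidefinite, so each of the corresponding products vanishes. Finally, $\|\sum_jT_{ij}u_j\|^2$ is the $i$th diagonal entry of $TP^\top XPT=0$. ∎

**Lemma 12 (rigidity).** *Let $B$ be a slack of $G$ with $B\succeq tJ$, and let $X$ be feasible with $(B-tJ)X=0$. If $t>1$, then $X$ is constant on $V(G)$. If $t=1$, then $X$ is constant on each co-component.*

*Proof.* The matrices $R_t(G)$ and $B-tJ$ agree off the diagonal, and $X-J$ has zero diagonal. Therefore
$$\langle R_t(G),X\rangle=\langle R_t(G),X-J\rangle=\langle B-tJ,X-J\rangle=-\langle B-tJ,J\rangle\le0 .$$
For $t\ge1$, every term in (5) is nonnegative, so every term vanishes. Both claims follow. ∎

**Lemma 13.** *Let $T$ be a slack of $H$ with diagonal $\tau_1,\dots,\tau_k$, and let $ij\in E(H)$. Then $\tau_i,\tau_j>0$ and $\tau_i\tau_j\ge1$. If $\tau_i,\tau_j\le1$, then columns $i$ and $j$ of $T$ are equal, and $i,j$ are true twins.*

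*Proof.* The first claim follows from the principal submatrix on $\{i,j\}$. If $\tau_i,\tau_j\le1$, then both equal $1$. Hence $(e_i-e_j)^\top T(e_i-e_j)=0$, and so $Te_i=Te_j$. ∎

#### 4.3.1. Proof of Proposition 6

Take the quotient of $S_F$, and let $U=\{i:\tau_i>1\}$. By Lemma 13, $U$ is a vertex cover. By Lemmas 11 and 12, every optimal solution is constant on $V_i$ for each $i\in U$. ∎

### 4.4. Proof of Theorem 4

Since $P^\top L_FP=L_{\widehat H}$, the injective map $Y\mapsto PYP^\top$ preserves feasibility, objective value and rank. Hence $\phi(F)\ge\phi(\widehat H)$.

Let $D=P^\top P=\operatorname{Diag}(n_1,\dots,n_k)$, let $T=D^{-1}S_{\widehat H}D^{-1}$, and put $t_i=T_{ii}=s_i/n_i^2$. The matrix
$$S=\bigoplus_iR_{t_i}(G_i)+PTP^\top\tag{7}$$
agrees with $A_F$ off the diagonal. If $Y$ is optimal for $\widehat H$, then
$$S\,PYP^\top=PD^{-1}S_{\widehat H}YP^\top=0 .$$
No other choice of diagonal gives a matrix that annihilates $PYP^\top$. Thus $\phi(F)=\phi(\widehat H)$ if and only if $S\succeq0$.

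The first summand in (7) annihilates the range of $P$. The second is positive semidefinite and annihilates the orthogonal complement of that range. So $S\succeq0$ if and only if every $R_{t_i}(G_i)$ is positive semidefinite, that is, $\lambda(G_i)\le t_in_i=s_i/n_i$ for all $i$.

If all these inequalities are strict, the nullspace of $S=S_F$ lies in the range of $P$. Every optimal $X$ is then constant on each block. Hence $X=PYP^\top$ for a feasible $Y$, and $Y$ is optimal because the two values agree. ∎

#### 4.4.1. Proof of Corollary 5

For a lexicographic product, $S_{\widehat H}=n^2S_H$, which gives (a).

Now let $H$ be exact without isolated vertices, and let $y$ be a maximum cut. The entries $t_i=(S_H)_{ii}=-y_i(A_Hy)_i$ are integers, and they are positive by Lemma 13. If $G$ is not a join, then $\lambda(G)<n\le nt_i$, which gives (b).

For (c), the optimal slack is (7) with $T=S_H$. By (5), a feasible $X$ is optimal if and only if the following three conditions hold:

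- $X$ is constant on each block with $t_i\ge2$;
- $X$ is constant on each co-component of each block with $t_i=1$;
- the matrix $Y=P^\top XP/n^2$ satisfies $S_HY=0$.

In that case $Y$ belongs to the convex set
$$\mathcal Y=\{Y\succeq0:\ S_HY=0,\ \ Y_{ii}=1\text{ if }t_i\ge2,\ \ Y_{ii}\le1\text{ if }t_i=1\}.$$
We claim that the optimum is unique if and only if $\mathcal Y=\{yy^\top\}$. This proves (c), since the condition is the same for every join $G$, including $K_2$.

If $\mathcal Y=\{yy^\top\}$, every block sum of an optimal $X$ has norm $n$. So $X$ is constant on each block and equals $yy^\top\otimes J$.

Otherwise, $\mathcal Y$ contains matrices $Y\ne yy^\top$ arbitrarily close to $yy^\top$. Write such a $Y$ as the Gram matrix of $p_1,\dots,p_k\in\mathbb R^k$, and note that $k\ge2$. Let $c$ be the size of one co-component of $G$. Since $0<c<n$, we may assume that $|n-2c|\le n\|p_i\|\le n$ for all $i$. Then $np_i=cv_i+(n-c)v_i'$ for unit vectors $v_i,v_i'$, which coincide when $\|p_i\|=1$. In block $i$, assign $v_i$ to the chosen co-component and $v_i'$ to the other vertices. The resulting solution is optimal and differs from $yy^\top\otimes J$. ∎

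### 4.5. Proof of Theorem 7

(a) For feasible $X$,
$$\langle L_G,X\rangle=N^2-\mathbf 1^\top X\mathbf 1-\langle L_{G^c},X\rangle\le N^2 .$$
Equality holds if and only if $X$ assigns a single vector $v_j$ to the $j$th co-component for each $j$, and $\sum_jc_jv_j=0$. Such unit vectors exist: since $c_1\le c_2+\dots+c_r$, the $c_j$ are the side lengths of a closed, possibly degenerate, plane polygon. A rank-1 choice exists precisely when $0$ is a signed sum.

(b) View $G$ as a substitution into $K_2$ with blocks $V_1=V(G)\setminus W$ and $V_2=W$. Apply Lemma 11 to $S_G$ and an optimal $X$. Then $\tau_1\tau_2\ge1$ and $\tau_1u_1+u_2=0$.

Suppose that $\tau_1\le1$. Then $\tau_2\ge1$. As $G[W]$ has only one co-component, Lemma 12 shows that $X$ is constant on $W$. Hence
$$c_1=\|u_2\|=\tau_1\|u_1\|\le N-c_1,$$
a contradiction. Therefore $\tau_1>1$, so $X$ is constant on $V_1$. Moreover $u_1+u_2=(1-\tau_1)u_1\ne0$, which gives $X\mathbf 1\ne0$.

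The same argument applies to $\overline K_{N-c_1}\vee G[W]$. The two objectives agree on matrices that are constant on $V_1$, which proves the last assertion.

(c) Put $m=|V_A|$ and $n=|V_B|$. The core is a single edge of weight $mn$, with value $mn$ and optimal slack $mnJ$. By Theorem 4, the cut attains $\phi(G)$ if and only if $\lambda(G_A)\le n$ and $\lambda(G_B)\le m$. The first inequality always holds.

Suppose that the cut attains $\phi(G)$. By Lemma 11, the quotient of $S_G$ annihilates $(m,-n)^\top$, so $\tau_A=n/m>1$. Every optimal solution therefore assigns a single vector $v$ to $V_A$, and its vectors on $V_B$ sum to $-\tau_Amv=-nv$. Each of these $n$ unit vectors must equal $-v$. ∎

#### 4.5.1. Proof of Corollary 8

Let $F(C,m)=\overline K_m\vee G[C]$, interpreted as $G[C]$ when $m=0$. We maintain that $F(C,m)$ is a join for every pair on the list. This holds initially, since the components of $G$ are connected cographs with at least two vertices.

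Consider an application of the rule, and put $m'=m+|C|-|W|$. Since $F(C,m)$ is a join, we have $|W|>m'\ge1$. The graph $G[W]$ has at least two vertices and is not a join, so it is disconnected. The new sets $C'$ are therefore smaller than $C$, and each $F(C',m')$ is a join. In particular, the process terminates.

By Theorem 7(b), $F(C,m)$ has the same value and optimal solutions as $\overline K_{m'}\vee G[W]$. The latter graph is the edge-disjoint union of the graphs $F(C',m')$.

Each $F(C',m')$ has an optimal solution that is constant on $\overline K_{m'}$, and this solution can be taken of rank 1 if $F(C',m')$ is exact. Indeed, these $m'$ vertices are nonadjacent and have the same neighbors, so all of them may be given the vector of the one that contributes most. After orthogonal transformations, these solutions agree on $\overline K_{m'}$ and can be combined. Hence
$$\phi(F(C,m))=\sum_{C'}\phi(F(C',m')),$$
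and $F(C,m)$ is exact if every $F(C',m')$ is. Conversely, this equality shows that a rank-1 optimum restricts to an optimum of every $F(C',m')$.

It remains to evaluate a final pair. If $m\ge|C|$, then $F(C,m)$ is exact with value $m|C|$, by Theorem 7(a) when $m=|C|$ and by Theorem 7(c) otherwise. If $m<|C|$, no co-component of $F(C,m)$ contains more than half of its vertices, and Theorem 7(a) applies. ∎

### 4.6. Proof of Theorem 1

*Sufficiency.* Let $y$ satisfy (2). By Lemma 13, every $t_i$ is positive. For each $i$, we construct a slack $B_i$ of $G_i$ and a sign vector $x_i$ on $V_i$ such that
$$B_i\succeq t_iJ,\qquad(B_i-t_iJ)x_i=0,\qquad\mathbf 1^\top x_i=ny_i .$$

- If $y_i=\pm1$, then $t_i$ is a positive integer. Take $B_i=R_{t_i}(G_i)+t_iJ$ and $x_i=y_i\mathbf 1$.
- If $|y_i|<1$ and $G_i$ is a join, then $t_i=1$. Take $B_i=R_1(G_i)+J=L_{G_i^c}+J$. Let $x_i$ be constant on co-components, with signs realizing the signed sum $ny_i$.
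- If $i\in Z$, then $\beta(G_i)=t_i>0$. So $G_i$ is exact and its maximum cuts are bisections. Take $B_i=S_{G_i}$, and let $x_i$ be a maximum cut.

With these blocks and $T=T(y)$, formula (6) defines a slack $S$ of $F$. The sign vector $x$ with blocks $x_i$ satisfies $Sx=nPT(y)y=0$. Hence $F$ is exact and $S=S_F$.

For $i\notin Z$, we have $\operatorname{tr}B_i=t_in^2-2|E(G_i)|$. For $i\in Z$, formula (1) gives $\operatorname{tr}B_i=4\operatorname{MAXCUT}(G_i)-2|E(G_i)|$. Substituting these traces and $|E(F)|=n^2|E(H)|+\sum_i|E(G_i)|$ into (1) gives the stated value.

*Necessity.* Let $F$ be exact, let $x$ be a maximum cut with blocks $x_i$, and put $y=P^\top x/n$. Let $T$ be the quotient of $S_F$, with diagonal entries $\tau_i=\tau(B_i)$. Lemma 11 gives
$$T\succeq0,\qquad Ty=0,\qquad(B_i-\tau_iJ)x_i=0,$$
and Lemma 13 gives $\tau_i>0$. There are three cases.

- Suppose that $\tau_i>1$. By Lemma 12, $x_i$ is constant, so $y_i=\pm1$.

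- Suppose that $\tau_i=1$. By Lemma 12, $x_i$ is constant on co-components. So either $y_i=\pm1$, or $G_i$ is a join with $y_i\in\Lambda(G_i)$ and $\tau_i=b(G_i)$.

- Suppose that $\tau_i<1$. By Lemma 13, every neighbor $j$ of $i$ has $\tau_j>1$, and hence $y_j=\pm1$. Thus
$$\tau_iy_i=-\sum_{j:\,ij\in E(H)}y_j$$
is an integer of absolute value less than $1$, which forces $y_i=0$. Then $B_ix_i=\tau_iJx_i=0$. It follows that $G_i$ is exact, $B_i=S_{G_i}$ and $\tau_i=\beta(G_i)$.

  If $G_i$ is not a join, this says that $\tau_i=b(G_i)$. If $G_i$ is a join, its optimal solution $x_ix_i^\top$ annihilates $\mathbf 1$. Parts (a) and (b) of Theorem 7 then give $0\in\Lambda(G_i)$, and we have $\tau_i<1=b(G_i)$.

So $y_i\in\Lambda(G_i)$ in every case. When $y_i=\pm1$, the equation $Ty=0$ gives $\tau_i=-y_i(A_Hy)_i$. Consequently, $T(y)-T$ is a nonnegative diagonal matrix supported on the zero entries of $y$, and (2) follows. ∎

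#### 4.6.1. Proof of Proposition 3

Call the new vertex $0$, and let $p,q$ be its neighbors. Let $y_0=0$, and let $y$ equal $1$ and $-1$ on the two sides of $K_{m,m}$. Then $T_b(y)y=0$ and
$$T_b(y)=\begin{pmatrix}b&f^\top\\ f&M\end{pmatrix},\qquad f=e_p+e_q,\qquad M=mI+A_{K_{m,m}} .$$
The matrix $M$ has eigenvalue $0$ on the sign vector of the bipartition, $2m$ on $\mathbf 1$, and $m$ on their orthogonal complement. The squared norms of the projections of $f$ onto these three spaces are $0$, $2/m$ and $2-2/m$. By the Schur complement criterion, $T_b(y)\succeq0$ if and only if
$$b\ge\alpha_m:=\frac{2/m}{2m}+\frac{2-2/m}{m}=\frac{2m-1}{m^2}.$$
Hence $\alpha(H_m)\le\alpha_m<1$.

Now let $b=\alpha(H_m)$, attained by a labeling $y'$. Both $T_1(y)$ and $T_1(y')$ satisfy (2) for the product $H_m\bullet K_2$. From each of them, the sufficiency proof constructs the optimal slack of this product, whose diagonal entries in block $i$ equal $2t_i-1$. The optimal slack is unique, so $T_1(y')=T_1(y)$.

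All diagonal entries of this matrix away from vertex $0$ equal $m\ge2$, so $y'$ can vanish only at $0$. On the other hand, $y'$ is annihilated by
$$T_1(y)=T_{\alpha_m}(y)+(1-\alpha_m)e_0e_0^\top,$$
which forces $y_0'=0$. Therefore $T_b(y)=T_b(y')\succeq0$, and $b\ge\alpha_m$.

For $r\ge3$, the cycle $C_{2r}$ is not a join, and $\beta(C_{2r})=2/r$. By (3), the product is exact if and only if $r\le m+m/(2m-1)$, that is, $r\le m$. ∎

#### 4.6.2. Proof of Corollary 2

Let $c_1,\dots,c_r$ be the co-component sizes of $G$, and put $q=n/g$. Every signed sum of the integers $c_j/g$ has the parity of $q$.

*Statement 2 implies statement 1.* If $H$ is exact, then so is $H\bullet G$, by Theorem 1. Conversely, let $H\bullet G$ be exact, let $y$ satisfy (2), and put $T=T(y)$. All diagonal entries $t_i$ of $T$ are positive. If $G$ is not a join, then $b(G)=0$, so $y$ is a sign vector and $H$ is exact.

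Let $G$ be a join. The set $U=\{i:t_i=1\}$ contains every $i$ with $y_i\ne\pm1$. Let $C$ be a component of the subgraph of $H$ induced by $U$. By Lemma 13, the columns of $T$ indexed by $C$ are all equal. For $i\in C$, row $i$ of $Ty=0$ reads
$$\sum_{j\in C}y_j=-\sum_{j\notin U}T_{ij}y_j ,$$
so $\sigma=\sum_{j\in C}y_j$ is an integer. Since $q$ is odd, each $qy_j$ is an odd integer, and hence $\sigma\equiv q\sigma\equiv|C|\pmod 2$. Also $|\sigma|\le|C|$.

We can therefore replace the entries of $y$ on $C$ by signs with the same sum, without changing $Ty$. Doing this for every $C$ produces a sign vector annihilated by the slack $T$. Thus $H$ is exact.

*Statement 1 implies statement 2.* Suppose that $q$ is even. Then $g$ divides $n/2$, so there are integers $a_j$ with $\sum_ja_jc_j=n/2$. The odd integers $d_j=2a_j-1$ satisfy $\sum_jd_jc_j=0$. Choose an odd integer $\ell\ge3$ with $\ell\ge|d_j|$ for all $j$.

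The co-components of $K_\ell\bullet G$ consist of $\ell$ copies of each co-component of $G$. Give a plus sign to $(\ell+d_j)/2$ copies of the $j$th one, and a minus sign to the others. The resulting signed sum is zero, so $K_\ell\bullet G$ is exact by Theorem 7(a). However, $K_\ell$ is not exact, since $\phi(K_\ell)=\ell^2/4$ is not an integer.

Suppose next that $q$ is odd and $\beta(G)>0$. Then a bisection of $G$ attains $\phi(G)$. If $G$ were a join, Theorem 7 would make $0$ a signed sum of the $c_j$, which is impossible for odd $q$. So $G$ is not a join. By (3) and Proposition 3, $H_m\bullet G$ is exact for large $m$, although $H_m$ is not.

The final assertions of the corollary hold because $\beta(G)>0$ requires $G$ to be exact and all its maximum cuts to be bisections. ∎

### 4.7. Proof of Theorem 9

We use the following result of Bhardwaj, Chen and Narayanan [2, Proposition 2.2]: there is a deterministic polynomial-time algorithm that returns the optimal dual slack of any exact graph. Isolated vertices, which are excluded there, only contribute zero rows.

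Run this algorithm on $G$ for its prescribed time, and reject unless it returns a slack $S$ of $G$ in our normalization. If $G$ is exact, then $S=S_G$. So $G$ is exact if and only if $S$ annihilates a sign vector, and these vectors are then the maximum cuts. We count them.

For a node $M$ of the modular decomposition, let $B_M$ be the principal submatrix of $S$ on $M$. For integers $h,\sigma$ with $|h|\le N-|M|$ and $|\sigma|\le|M|$, define
$$f_M(h,\sigma)=\#\{x\in\{\pm1\}^M:\ B_Mx+h\mathbf 1=0,\ \ \mathbf 1^\top x=\sigma\}.$$
We need $\sum_\sigma f_{V(G)}(0,\sigma)$. The tables at the leaves are immediate. At a node with children $M_1,\dots,M_\ell$, reading the equation block by block gives
$$f_M(h,\sigma)=\sum_{\substack{\sigma_1+\dots+\sigma_\ell=\sigma\\|\sigma_i|\le|M_i|}}\ \prod_{i=1}^\ell f_{M_i}(h_i,\sigma_i),\qquad h_i=h+\sum_{j:\,ij\in E(H_M)}\sigma_j .\tag{8}$$
Here $|h_i|\le N-|M_i|$, so all the required entries are defined.

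If $H_M$ is edgeless, then $h_i=h$. If it is complete, then $h_i=h+\sigma-\sigma_i$. In both cases, for fixed $(h,\sigma)$, the $i$th factor depends only on $\sigma_i$. Thus (8) is a coefficient in a product of $\ell$ univariate Laurent polynomials, and it can be computed in polynomial time.

Let $H_M$ be prime. Compute the numbers $\tau_i=\tau(B_{M_i})$, which form the diagonal of the quotient of $B_M$. By Lemmas 11 and 13, they are positive, and $U=\{i:\tau_i>1\}$ is a vertex cover of $H_M$.

Consider a nonzero term of (8), and a vector $x$ counted by its $i$th factor. Multiplying $B_{M_i}x=-h_i\mathbf 1$ on the left by $w^\top$, with $w$ as in (4), gives
$$\tau_i\sigma_i=-h_i,\qquad\text{and hence}\qquad(B_{M_i}-\tau_iJ)x=0 .$$
For $i\in U$, Lemma 12 yields $\sigma_i=\pm|M_i|$. For $i\notin U$, all neighbors of $i$ lie in $U$. The signs chosen on $U$ therefore determine $h_i$, and then $\sigma_i=-h_i/\tau_i$. So (8) has at most $2^{|U|}\le2^k$ nonzero terms, and we find them by enumerating these signs.

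The tree has fewer than $2N$ nodes. Each table has $O(N^2)$ entries, each at most $2^N$. The total time is thus $2^kN^{O(1)}$, and a maximum cut is recovered by tracing nonzero entries down the tree. ∎

### 4.8. Proof of Theorem 10

In Multidimensional Subset Sum, one is given items $s_1,s_2,\ldots\in\mathbb Z_{\ge0}^d$ and a target $t\in\mathbb Z_{\ge0}^d$, and asks whether some of the items sum to $t$. This problem is W[1]-hard with parameter $d$, even when all entries are written in unary [12].

It also encodes 3-SAT in the usual way. Use one coordinate with target $1$ for each variable, and one with target $3$ for each clause. Each literal gives an item with a $1$ at its variable and at each clause containing it, and each clause has two further unit items. The sum of all entries is linear in the size of the formula. By sparsification [15], ETH excludes algorithms that are subexponential in this sum.

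As in [16, Section 5], we pass to the partition version. Let $s=\sum_js_j$. We may assume that $t\le s$ and that every coordinate of $s$ is positive. Append the items $2s-t$ and $s+t$, and let $(a_{ij})$ be the $d\times r$ matrix whose columns are all the items. In a partition into two sets of equal sum $2s$, the two new items lie on opposite sides. Hence the instance is solvable if and only if
$$\sum_ja_{ij}x_j=0\quad(i\in[d])\qquad\text{for some }x\in\{\pm1\}^r.\tag{9}$$
Every row sum of $(a_{ij})$ is even.

We encode (9) by edge-disjoint cliques, a device used by Bhardwaj [1]. Construct a graph $G$ as follows.

- Take a vertex $p_j$ for each column $j$.
- For each pair $(i,j)$, take $a_{ij}$ vertices called *ports*. The ports of row $i$ form a clique $Q_i$.
- For each port $q$ of column $j$, take a new copy of $K_{14}$. Join four of its vertices to $p_j$ and four others to $q$.

The edges of $G$ are partitioned into the cliques $Q_i$, the copies of $K_{14}$, and the connecting edges, regarded as copies of $K_2$. A clique $K$ in this partition contributes
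$$\tfrac14\Big(|K|^2-\Big\|\sum_{a\in K}v_a\Big\|^2\Big)$$
to the SDP objective.

All these vector sums can be made zero simultaneously. Assign $e_1$ to every $p_j$. In each $Q_i$, assign $e_2$ to half of the ports and $-e_2$ to the rest. In each $K_{14}$, give each of the eight attached vertices the negative of the vector of its outside neighbor. These eight vectors have a sum of norm $4\sqrt2<6$, which the remaining six unit vectors can cancel. Therefore $G$ is exact if and only if some sign vector $z$ sums to zero on every clique of the partition.

For such a $z$, the connecting edges and the $K_{14}$ belonging to a port $q$ of column $j$ give $4|z_{p_j}+z_q|\le6$. Hence $z_q=-z_{p_j}$, and the cliques $Q_i$ give (9) with $x_j=z_{p_j}$. Conversely, a solution of (9) extends to such a $z$. Put $z_{p_j}=x_j$ and $z_q=-x_j$, cut every connecting edge, and split the six free vertices of each $K_{14}$ evenly. So $G$ is exact if and only if (9) is solvable.

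The graph has $N=r+15\sum_{i,j}a_{ij}$ vertices, which proves the ETH bound.

Finally, $G$ has clique-width at most $d+17$. Build it column by column and port by port. Use $d$ labels for the finished ports of the $d$ rows, one for the current vertex $p_j$, fifteen for the current port and its $K_{14}$, and one for vertices that need no further edges. Once the current fifteen vertices have been created, each edge from them to a vertex already present is obtained by joining two labels. They are then relabeled as finished. This proves W[1]-hardness. ∎

## 5. Concluding Remarks

We have characterized the exact lexicographic products. Apart from uncut blocks, which appear in [3, Theorem 12], only two kinds of block occur in a cut attaining the SDP value:

a) a join that is cut along its co-components;

b) an exact graph that is bisected by one of its own maximum cuts.

Both possibilities come from the threshold $t=1$ in Lemma 12. The same threshold gives the classification of exact cographs and the recognition algorithm.

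The criterion in Theorem 1 involves a search over labelings of $H$. Some such difficulty is unavoidable, since the case $G=K_1$ is NP-complete [1]. Apart from Theorem 4, our results use unit edge weights, and they do not give an algorithm for finding the weighted split-decompositions of [3]. We also do not know whether the base $2$ in Theorem 9 can be lowered.
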